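\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,times}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newenvironment{proof}{{\it Proof}\quad}{\nopagebreak\hspace*{\fill}$\square$\par\bigbreak}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{On the oscillations of the Delayed Friedman\\ file-sharing system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the two-chunk Delayed Friedman system, an arriving peer looks at one
random peer and commits itself to fetching the opposite chunk first.
Norros, Reittu and Eirola observed that the system oscillates strongly.
We ask how large the oscillations are in steady state and how much delay
they cause. We first give an explicit Lyapunov function for the large
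system limit, which settles its global stability. We then show that, as
the arrival rate $\lambda$ tends to infinity, the stationary stochastic
system oscillates with amplitude of order $\lambda^{3/4}$. The scaled
complex amplitude has limiting density proportional to
$\exp(-|z|^4/1600)$, and it follows an explicit diffusion on the time
scale $\sqrt\lambda$. The mean sojourn time is
$4+20/\sqrt{\pi\lambda}+o(\lambda^{-1/2})$.
\end{abstract}

\section{Introduction}\label{intro}

A file consisting of two chunks is held by a permanent seed. Peers arrive
at rate $\lambda$, collect the chunks through random contacts, and leave
as soon as they have both. Random contact models of this kind go back to
Massouli\'e and Vojnovi\'c \cite{MV}. If the peers take whatever they are
offered, one chunk becomes rare, and the system is unstable once $\lambda$
exceeds the capacity of the seed \cite{NRE,HZ}. Several remedies are now
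known. O\u{g}uz, Anantharam and Norros \cite{OAN} proved stability at
every arrival rate for a rule based on samples of three peers, and Bilgen
and Wagner \cite{BW} did so for group suppression with two chunks. For
versions of mode-suppression, the mean sojourn time is even bounded
uniformly in $\lambda$ \cite{MS,KMS}. All these protocols judge the rarity
of a chunk at the moment of downloading it.

The Delayed Friedman system \cite[Section 3.4]{NRE} makes the judgement
only once. A newcomer sees which chunk one random peer has, and resolves to
get the other chunk first. By the time it succeeds, the information may be
out of date, and the two chunks take turns at being rare. Norros, Reittu
and Eirola \cite{NRE} found that the linearised large system limit has a
pair of imaginary eigenvalues, proved local stability by a center manifold
analysis, and left global stability open. In their simulations, the
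stochastic system kept oscillating even when started in balance. The
absence of linear damping is special. In the load balancing model of Abe
and Phung-Duc \cite{AP}, for instance, an exponential delay with fixed mean
always gives a damped linearisation.

The question of this paper is: what do these oscillations cost? Their size
cannot be read off from the linearisation, which has no stationary Gaussian
approximation. Nor does local stability exclude a steady state dominated by
huge swings, with a sojourn time that grows with $\lambda$. We prove the
following.
\begin{itemize}
\item[(i)] The large system limit is globally asymptotically stable
(Proposition \ref{global}).
\item[(ii)] For large $\lambda$ the stochastic system has a steady state.
As $\lambda\to\infty$, the difference between the numbers of copies of the
two chunks oscillates in it with period $4\pi$ and amplitude of order
$\lambda^{3/4}$. On the time scale $\sqrt\lambda$, the scaled amplitude and
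the phase converge jointly to an explicit stationary, non-Gaussian
diffusion (Proposition \ref{main}).
\item[(iii)] The mean sojourn time is
$4+20/\sqrt{\pi\lambda}+o(\lambda^{-1/2})$ as $\lambda\to\infty$
(Proposition \ref{delay}).
\end{itemize}
Thus, with two chunks, a single stale observation per peer is enough to keep
the mean delay bounded under arbitrarily heavy load.

The exponent $3/4$ and the quartic density are familiar from mean-field
models tuned to a critical point \cite{EN,Dawson}. Closest to (ii) are the
results of Dai Pra and Tovazzi \cite{DT} on two spin systems at a Hopf
bifurcation, and of Aleandri and Dai Pra \cite{AD} on small Brownian
perturbations of such a bifurcation. They obtain a limiting diffusion for
the amplitude of a process started near equilibrium, and our local analysis
uses the same scaling and the same idea of averaging over the rotation.
Most of our work goes into showing that the steady state lies in that
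regime at all. The state space is unbounded, and the dissipation of our
Lyapunov function vanishes on a whole hypersurface. Moreover, the function
is singular where a chunk is nearly extinct, which is exactly where the
large system limit fails to describe the process.

Section \ref{prelisec} defines the model and collects some identities.
Section \ref{resultsec} treats first the large system limit and then the
stochastic system. Section \ref{conclsec} contains concluding remarks.

\section{Definitions and preliminaries}\label{prelisec}

Let $A$ and $B$ be the numbers of empty peers committed to chunk 0 and to
chunk 1, and let $X$ and $Y$ be the numbers of non-seed peers holding these
chunks. Put $S=X+Y+1$ and $N=A+B+X+Y$. With $\eps=1/\lambda$, we use the
scaled state
$$
s=(a,b,x,y)=\eps\,(A,B,X+1,Y+1)\in\Omega:=[0,\infty)^2\times(0,\infty)^2.
$$
The Delayed Friedman system of \cite{NRE} is the Markov process on
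$\mathbb{N}^4$ with the following jumps $e_j$ and rates.
$$
\begin{array}{c|c|c|c}
j&e_j&\text{rate}&q_j\\ \hline
1&(1,0,0,0)&\lambda(Y+\frac12)/S&y-\eps/2\\
2&(0,1,0,0)&\lambda(X+\frac12)/S&x-\eps/2\\
3&(-1,0,1,0)&A(X+1)/S&ax\\
4&(0,-1,0,1)&B(Y+1)/S&by\\
5&(0,0,-1,0)&X(Y+1)/S&(x-\eps)y\\
6&(0,0,0,-1)&Y(X+1)/S&(y-\eps)x
\end{array}
$$
The process is irreducible. It does not explode, since the arrivals are
Poisson and each peer moves twice. Put $\rho=x+y$ and
$\sigma=\eps S=\rho-\eps\in[\rho/2,\rho]$. The generator is
$$
L=\frac1\sigma\,G,\qquad
Gf(s)=\lambda\sum_jq_j\big(f(s+\eps e_j)-f(s)\big).
$$
A prime will denote differentiation along the polynomial vector field
\begin{equation}\label{field}
a'=y-ax,\quad b'=x-by,\quad x'=(a-y)x,\quad y'=(b-x)y.
\end{equation}
The {\em large system limit} is $\dot s=s'/\rho$, and accordingly
$\dot f=f'/\rho$. Its equilibrium is $s^*=(1,1,1,1)$.

We shall use the polynomials
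\begin{gather*}
\delta=x-y,\qquad D=a+x-b-y,\qquad M=2a+2b+\rho,\qquad r=\rho-2,\\
P=ax+by-2xy,\qquad R=ax+by+2xy,\qquad g=D^2-\rho r.
\end{gather*}
Here $M$ is essentially the scaled number of chunks still to be downloaded.
Note that $|D|,|\delta|\le M$ and $|P|\le R\le\rho M$. Direct computation
gives
\begin{gather}
\rho'=P,\quad D'=-\delta,\quad M'=2\rho-R,\quad(xy)'=(a+b-\rho)xy,
\label{id1}\\
\delta'=ax-by=(\delta P+2xyD)/\rho,\label{id2}\\
a\rho=P+y(\rho+D),\qquad b\rho=P+x(\rho-D).\label{id3}
\end{gather}
Adding the two equations in (\ref{id3}) we get
\begin{equation}\label{id4}
\rho(a+b-\rho)=2P-D\delta.
\end{equation}
Further, $P'=2xy+(a+b-\rho)P-ab\rho$. Since
$(a\rho-P)(b\rho-P)=xy(\rho^2-D^2)$ by (\ref{id3}), this can be written as
\begin{equation}\label{id5}
\rho P'=P^2-\rho^2P+xyg.
\end{equation}
Put $m=2\delta/\rho$, $v=P/\rho$ and $\chi=4xy/\rho^2=1-m^2/4$. By
(\ref{id3}), the variables $(D,m,\rho,v)$ determine $s$ smoothly. In these
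coordinates the large system limit reads
\begin{equation}\label{coord}
\dot D=-\frac m2,\qquad\dot m=\frac{\chi D}{\rho},\qquad
\dot\rho=v,\qquad\dot v=-v+\frac{\chi g}{4\rho}.
\end{equation}

In all estimates on the stochastic system, $\lambda$ is assumed sufficiently
large. The positive constants $c$ and $C$ may change from line to line, but
they depend neither on $\lambda$ nor on the state. Since
$\sum_jq_j\le\rho+R$, Taylor's formula gives
\begin{equation}\label{taylor}
|Gf-f'|\le C\eps\big((1+\rho)|\nabla f|+(\rho+R)\sup|\nabla^2f|\big),
\end{equation}
where the supremum is over the segments of the possible jumps from $s$. In
particular, $Lf=\dot f+O(\eps)$ if $f$ is smooth with compact support in
$(0,\infty)^4$. Near the boundary, logarithms will be replaced by the
harmonic numbers $h_k=\sum_{i=1}^k1/i$, for which
\begin{equation}\label{harm}
Gh_X=a-y1_{\{X>0\}}\ge a-y,\qquad Gh_Y\ge b-x.
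\end{equation}

We write $\PP$ and $\E$ for probability and expectation in steady state.
The following standard lemma (cf.\ \cite{MT}) is proved in the Appendix.

\begin{lemma}\label{foster}
Let $f$ be a function of the state that is bounded from below.
\begin{itemize}
\item[(a)] If $Lf\le-1$ outside a finite set, the process is positive
recurrent.
\item[(b)] If the process is positive recurrent and $Lf\le g_2-g_1$ with
$g_1,g_2\ge0$, then $\E g_1\le\E g_2$.
\item[(c)] If the process is positive recurrent, $\E M<\infty$ and $f$ is
bounded, then $\E Lf=0$.
\end{itemize}
\end{lemma}

\section{Results}\label{resultsec}

\subsection{The large system limit}

Our analysis rests on the function
$$
F=\frac{(a-y)^2}{y}+\frac{(b-x)^2}{x}+\frac{(a+x-b-y)^2}{x+y}
+2(x+y)+4\log\Big(\frac1x+\frac1y\Big).
$$

\begin{proposition}\label{global}
On $\Omega$ we have
\begin{equation}\label{diss}
F'=-\frac{P^2}{xy}\Big(1+\frac{ay+bx+2xy}{\rho^2}\Big).
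\end{equation}
The equilibrium $s^*$ of the large system limit is stable and attracts
every trajectory in $\Omega$.
\end{proposition}

\begin{proof}
Since $D=(a-y)-(b-x)$ and $P=(a-y)x+(b-x)y$, the first two terms of $F$ add
up to $D^2/\rho+P^2/(xy\rho)$. Thus $F=F_1+F_2+4\log4$, where
$$
F_1=\frac{2D^2}{\rho}-4\log\chi+2\rho-4\log\rho,\qquad
F_2=\frac{P^2}{xy\rho}=\frac{4v^2}{\chi\rho}.
$$
From (\ref{coord}) we obtain $(\log\chi)'=-mD/2$, and then
$$
F_1'=-\frac{2vg}{\rho},\qquad
F_2'=\frac{2vg}{\rho}-F_2\big(2\rho+(\log(\chi\rho))'\big).
$$
By (\ref{id1}), the last factor equals
$\rho+a+b-v=\rho+(ay+bx+2xy)/\rho$. This proves (\ref{diss}).

As $\chi\le1$, an upper bound on $F$ keeps $\rho$ and $\chi$ in compact
subsets of $(0,\infty)$ and bounds $D$ and $v$. So the sublevel sets of $F$
are compact subsets of $\Omega$, and $s^*$ is the unique minimum point. The
field points inwards on the faces $a=0$ and $b=0$. Hence the trajectories
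exist for all positive times, and $s^*$ is stable. By LaSalle's principle,
every limit set consists of trajectories on which $P\equiv0$. On such a
trajectory $\rho$ is constant and $g\equiv0$ by (\ref{coord}), so that $D$
is constant. Then (\ref{coord}) gives successively $m=0$, $D=0$ and
$\rho=2$. The trajectory is therefore $s^*$.
\end{proof}

\subsection{A coarse bound on the population}

Since $F'$ vanishes wherever $P=0$, we use another function to control very
large states. Let $\varphi(t)=\frac12\tanh(120t)$ and $K=6\cdot240^2$, and
define $\Phi=\Theta+(K+1)\Psi$, where
$$
\Theta=M^2+\delta M\varphi(D/M),\qquad
\Psi=\frac{D^2}{2(1+\eps)}-ah_X-bh_Y.
$$

\begin{lemma}\label{coarse}
There is a constant $C_0$ such that, for large $\lambda$ and with
$M_\lambda=C_0\log\lambda$,
$$
L\Phi\le-M/4\ \text{ on }\{M>M_\lambda\},\qquad
L\Phi\le C\log^2\lambda\ \text{ on }\{M\le M_\lambda\}.
$$
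For each such $\lambda$, the function $\Phi$ is bounded from below, the
process is positive recurrent, and $\E M<\infty$.
\end{lemma}

\begin{proof}
Put $d=((a-y)^2+(b-x)^2)^{1/2}$ and $\Lambda=1+\log(\lambda M)$, so that
$\Lambda\ge\max(1,h_X,h_Y)$.

$1^{\mathrm o}$. By (\ref{harm}),
$$
G(ah_X)=h_X(q_1-q_3)+aGh_X-\eps a\ge-\Lambda ax+a(a-y)-\eps a,
$$
and symmetrically for $bh_Y$. Since $GD=-(1+\eps)\delta$, we also have
$G(D^2)\le-2(1+\eps)D\delta+\eps(\rho+R)$. The identity
$D\delta+a(a-y)+b(b-x)=d^2+P$ now yields
\begin{equation}\label{Psi}
G\Psi\le-d^2+(\Lambda+1)R+\eps(\rho+R+M).
\end{equation}

$2^{\mathrm o}$. Write $t=D/M$, and let $\varphi_1>0$ be the derivative of
$\varphi$ at $t$. We have $|\varphi|\le\frac12$,
$|\varphi-t\varphi_1|\le\frac12$ and $|\delta'|\le R$. Hence
\begin{align*}
\Theta'&=\big(2M+\delta(\varphi-t\varphi_1)\big)(2\rho-R)
+M\varphi\,\delta'-\delta^2\varphi_1\\
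&\le5M\rho-MR-\delta^2\varphi_1.
\end{align*}
We claim that $\delta^2\varphi_1+Kd^2\ge6M\rho-48R$. This is clear if
$d\ge M/240$. Otherwise $|D|\le2d<M/120$, so that
$\varphi_1\ge60/\cosh^21>24$. Moreover, the general inequality
$M\le4d+3\rho$ then gives $M\le4\rho$, whence
$\delta^2=\rho^2-4xy\ge M\rho/4-2R$. This proves the claim, and so
\begin{equation}\label{Theta}
\Theta'\le-M(\rho+R)+48R+Kd^2.
\end{equation}

$3^{\mathrm o}$. The function $\Theta$ is homogeneous of degree two and
smooth where $M>0$. Thus $|\nabla\Theta|\le CM$ and
$|\nabla^2\Theta|\le C$ on $\Omega$. By (\ref{taylor}), (\ref{Psi}) and
(\ref{Theta}),
$$
G\Phi\le(C\Lambda-M)(\rho+R)-d^2+C\eps M+C\eps M\rho.
$$
Here $C\eps M\le C\eps(4d+3\rho)\le d^2+O(\rho)$, because $\eps\le\rho$.
For large $\lambda$ and a suitable $C_0$ it follows that
$G\Phi\le(M_\lambda/4-M/2)(\rho+R)$. Since
$1\le(\rho+R)/\sigma\le2(1+M)$, both drift bounds follow. Finally,
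$\Phi\ge M^2/2-CM\Lambda$, and Lemma \ref{foster} gives the remaining
assertions.
\end{proof}

\subsection{Dissipation in the stochastic system}

The second derivatives of $F$ blow up when a chunk is rare, so
(\ref{taylor}) does not carry (\ref{diss}) over to the Markov process.
However, $F$ has a discrete version whose drift can be computed up to the
boundary:
$$
F_\lambda=\frac{a(a-\eps)}{y}+\frac{b(b-\eps)}{x}+\frac{D^2}{\rho}
+3\rho-2(a+b)+4(h_S-h_X-h_Y).
$$

\begin{proposition}\label{stochdiss}
For large $\lambda$ we have $\E[P^2/(xy\sigma)]\le C\eps$.
\end{proposition}

\begin{proof}
$1^{\mathrm o}$. Note that $a(a-\eps)\ge0$ and $|\delta|\le\sigma$ in every
state, and that $q_5+q_6=2xy-\eps\rho$ satisfies
\begin{equation}\label{dep}
\frac{2xy}{\rho}-\eps\le\frac{q_5+q_6}{\sigma}\le\frac{2xy}{\rho}.
\end{equation}
Summing over the six jumps, we find
\begin{align*}
G\frac{a(a-\eps)}{y}
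&=2a-\frac{\eps a}{y}
-a(a-\eps)\Big(\frac{(2-1_{\{Y>0\}})x}{y}+\frac{b}{y+\eps}\Big),\\
G\frac{D^2}{\rho}
&=\frac{\eps\sigma-2D\delta}{\rho}-\frac{(ax+by)D^2}{\rho(\rho+\eps)}
+\frac{q_5+q_6}{\sigma}\Big(\frac{D^2}{\rho}+\eps\Big)
-\frac{2\eps D\delta}{\sigma},\\
G(3\rho-2a-2b)&=3P+2(ax+by)-2\rho+\eps(2+3\rho),\\
Gh_S&=\frac{ax+by}{\rho}-\frac{q_5+q_6}{\sigma}\le\frac P\rho+\eps.
\end{align*}
We combine these with the mirror image of the first line, and use
(\ref{harm}) and (\ref{dep}). The terms
$$
2(a+b)-\frac{2D\delta}{\rho}-2\rho+\frac{4P}{\rho}-4(a+b-\rho)
$$
cancel by (\ref{id4}). With $\vartheta=a/y+b/x$, what remains is
\begin{equation}\label{GF}
GF_\lambda\le Q_\eps+\eps(7+6M-\vartheta),
\end{equation}
where
\begin{align*}
Q_\eps={}&-a(a-\eps)\Big(\frac xy+\frac b{y+\eps}\Big)
-b(b-\eps)\Big(\frac yx+\frac a{x+\eps}\Big)\\
&-\frac{D^2}{\rho}\Big(\frac{ax+by}{\rho+\eps}-\frac{2xy}{\rho}\Big)
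+3P+2(ax+by).
\end{align*}
Differentiating $F$ term by term and using the same cancellation shows that
$Q_0=F'$.

$2^{\mathrm o}$. We deduce that in every state
\begin{equation}\label{GF2}
GF_\lambda\le-\frac{P^2}{4xy}+C\eps\rho\Big(1+\frac1M\Big).
\end{equation}
Suppose first that $\vartheta\le120$. Then $M\le C\rho$, and
$$
Q_\eps-Q_0\le\eps\Big(\vartheta\rho+\vartheta(1+\vartheta)(a+b)
+\frac{D^2(ax+by)}{\rho^3}\Big)\le C\eps\rho.
$$
So (\ref{GF2}) follows from (\ref{diss}) and (\ref{GF}).

Suppose then that $\vartheta>120$. As $ax+by=\vartheta xy$, the term of
$Q_\eps$ containing $D^2$ is non-positive. Since $x,y\ge\eps$, we get
$Q_\eps\le xy(6\vartheta-\vartheta^2/2)$ and $\eps M\le4\vartheta xy$.
Therefore
$$
GF_\lambda\le xy(30\vartheta-\vartheta^2/2)\le-xy\vartheta^2/4,
$$
which implies (\ref{GF2}) because $P=(\vartheta-2)xy$.

$3^{\mathrm o}$. The function $F_\lambda\ge\frac34\rho-4h_Y$ is bounded
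from below for fixed $\lambda$. By (\ref{GF2}) and Lemma \ref{foster}(b),
it remains to bound $\E[1/M]$. The departure rate is at most $N$, so
balance of flow gives $\lambda\PP(N=k)\le(k+1)\PP(N=k+1)$. Hence
$\E[1/M]\le\E[\lambda/(N+1)]\le1$.
\end{proof}

\subsection{Concentration of the steady state}

So far we know only that the state is close to the hypersurface $P=0$. To
stay there, it must also make all the derivatives of $P$ small. We turn
this into an estimate with no loss in the power of $\eps$. Products of
successive derivatives serve as test functions, a device borrowed from
strict Lyapunov constructions \cite{MN} and from hypocoercivity
\cite{Villani}.

Call a polynomial $f$ in $a,b,x,y$ {\em small} if there are $k$ and $C$ such
that
$$
\E\big[f^2(1+M)^{-k}/\sigma\big]\le C\eps\quad\text{for all large }\lambda.
$$
The small polynomials form an ideal. It contains $P$ by Proposition
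\ref{stochdiss}.

\begin{lemma}\label{ideal}
All the polynomials $P_0=P$, $P_{j+1}=P_j'$ are small.
\end{lemma}

\begin{proof}
By Hilbert's basis theorem, $P_{\nu+1}=\sum_{j\le\nu}c_jP_j$ for some
$\nu\ge1$ and polynomials $c_j$. The ideal generated by $P_0,\dots,P_\nu$ is
then closed under differentiation, so it suffices to treat $j\le\nu$. Choose
an integer $\ell\ge2$ bounding the degrees of the $c_j$, and put
$$
\omega=(1+M)^{-\ell},\qquad p_j=\omega^{j+2}P_j,\qquad
\alpha_j=\big(\E[p_j^2/\sigma]\big)^{1/2}.
$$
Since $\deg P_j\le j+2$, each $\alpha_j$ is finite. Also
$\alpha_0\le C\sqrt\eps$ and $\alpha_{\nu+1}\le C\max_{j\le\nu}\alpha_j$.

For $1\le j\le\nu$ consider the bounded function $f_j=\omega p_{j-1}p_j$.
From $|M'|\le2\rho(1+M)$ we get $|\omega'|\le C\rho\omega\le C$. Thus
$\omega p_j'=p_{j+1}+O(|p_j|)$, and
$$
f_j'=p_j^2+p_{j-1}p_{j+1}+O(|p_{j-1}p_j|).
$$
Every $P_j$ vanishes on $\{x=y=0\}$, because $P$ and the field
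(\ref{field}) do. Counting degrees, we obtain
$|\nabla f_j|\le C\rho/(1+M)$ and $|\nabla^2f_j|\le C/(1+M)$. So
(\ref{taylor}) gives $|Gf_j-f_j'|\le C\eps\rho$. Now $\E[Gf_j/\sigma]=0$ by
Lemma \ref{foster}(c), and the Cauchy--Schwarz inequality yields
$$
\alpha_j^2\le\alpha_{j-1}(\alpha_{j+1}+C\alpha_j)+C\eps.
$$
Let $\alpha=\max(\sqrt\eps,\alpha_0,\dots,\alpha_\nu)$,
$t=\sqrt\eps/\alpha$ and $t_j=\alpha_j/\alpha$. Then $t_0\le Ct$ and
$t_j^2\le C(t_{j-1}+t^2)$, so $t_j\le Ct^{2^{-j}}$ by induction. One of the
numbers $t,t_0,\dots,t_\nu$ equals 1. Hence $t\ge c$, that is,
$\alpha\le C\sqrt\eps$.
\end{proof}

We measure the distance to equilibrium by
$$
\Delta=P^2+r^2+D^4+\delta^4.
$$
By (\ref{id3}), $\Delta$ is bounded away from zero outside every
neighbourhood of $s^*$. Let $\mathcal B=\{|s-s^*|\le\frac34\}$. For
$0<\beta\le\frac12$, fix a smooth function $\zeta_\beta$ with values in
$[0,1]$ that equals 1 for $|s-s^*|\le\beta/2$ and 0 for $|s-s^*|\ge\beta$.

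\begin{proposition}\label{conc}
There is a number $k_0$ such that, for every fixed $\beta>0$ and as
$\lambda\to\infty$,
$$
\E[\Delta;\mathcal B]=O(\eps),\qquad
\E[1+M;\,|s-s^*|>\beta]=O(\eps\log^{k_0}\lambda).
$$
\end{proposition}

\begin{proof}
$1^{\mathrm o}$. Let $I$ be the ideal generated by the $P_j$, and let
$J=\{f:xyf\in I\}$. By (\ref{id1}), the ideal $J$ is closed under
differentiation, as $I$ is. It contains $P$, and by (\ref{id5}) it contains
$g$. Since $g'=-2D\delta-2(\rho-1)P$, it contains $D\delta$. By (\ref{id2})
it then contains
$$
H:=2xyD^2-\rho\delta^2=\rho(D\delta)'-D\delta P.
$$
Thus $xyP$, $xyg$, $xyD\delta$ and $xyH$ are small. We have
$$
(2xyD^2+\rho\delta^2)^2=H^2+8xy\rho(D\delta)^2,\qquad\rho r=D^2-g.
$$
On the set $\mathcal U=\{x,y\ge\frac14\}$ these identities give
$\Delta\le C(1+M)^3(P^2+g^2+(D\delta)^2+H^2)$. Hence, for some $k\ge1$,
\begin{equation}\label{inner}
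\E[\Delta(1+M)^{-k};\mathcal U]\le C\eps.
\end{equation}
As $\mathcal B\subset\mathcal U$, the first assertion follows.

$2^{\mathrm o}$. Fix $\beta\le\frac12$, allow the constants to depend on it,
and let $\mathcal O=\{|s-s^*|>\beta/4\}$. Put $n=a+b+\rho\in[M/2,M]$ and
$f=(1-\zeta_\beta)(1+n)^{-k}$. The variable $n$ increases by $\eps$ at rate
$\lambda$. By (\ref{dep}), it decreases by $\eps$ at rate at most
$2\lambda\min(x,y)$, which is less than $\lambda/2$ outside $\mathcal U$.
Therefore
$$
Lf\le-c(1+M)^{-k-1}\ \text{ outside }\mathcal U,\qquad
Lf\le C(1+M)^{-k}1_{\mathcal O}\ \text{ on }\mathcal U.
$$
Since $\Delta\ge c$ on $\mathcal O$, Lemma \ref{foster}(b) and (\ref{inner})
give $\E[(1+M)^{-k-1};\mathcal O]\le C\eps$. In particular,
\begin{equation}\label{middle}
\PP(\mathcal O,\,M\le M_\lambda)\le C\eps\log^{k+1}\lambda.
\end{equation}

$3^{\mathrm o}$. Finally, consider $(1-\zeta_\beta)\Phi$. Its drift vanishes
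outside $\mathcal O$ and equals $L\Phi$ outside $\mathcal B$. On
$\mathcal B$ the drift is $O(\log\lambda)$, because there the jumps of the
function are $O(\eps\log\lambda)$ and the rates are $O(\lambda)$. Lemmas
\ref{coarse} and \ref{foster}(b) thus give
$$
\E[M;\,M>M_\lambda]\le C\log^2\lambda\;\PP(\mathcal O,\,M\le M_\lambda).
$$
With (\ref{middle}), this shows that
$\E[1+M;\mathcal O]\le C\eps\log^{k+3}\lambda$.
\end{proof}

\subsection{The normal form}

Let $z=D+im$. On $\mathcal B$, the function $\Delta$ is comparable to
$|z|^4+r^2+v^2$. We give $z,\bar z$ weight one and $r,v$ weight two, so that
all monomials of weight at least four are $O(\Delta)$. Put
$$
\kappa=\frac{1+18i}{400}.
$$

\begin{lemma}\label{normal}
There is a smooth complex function $w$, vanishing for
$|s-s^*|\ge\frac12$, such that on $\mathcal B$
$$
\dot w=\tfrac i2w-\kappa|w|^2w+O(\Delta),\qquad
|w-(D+i\delta)|\le C|s-s^*|\,|D+i\delta|.
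$$
\end{lemma}

\begin{proof}
Expanding (\ref{coord}), we get
\begin{equation}\label{expand}
\begin{split}
\dot z&=\tfrac i2z-i\big(\tfrac14rD+\tfrac18m^2D\big)+O(\Delta),\\
\dot r&=v,\qquad\dot v=-v-\tfrac14r+\tfrac18D^2+O(\Delta).
\end{split}
\end{equation}
Let $\mathcal A$ be differentiation along the truncated field
$\mathcal Az=\frac i2z$, $\mathcal Ar=v$,
$\mathcal Av=-v-\frac14r+\frac18D^2$. Every polynomial $V$ of weight three
satisfies $\dot V=\mathcal AV+O(\Delta)$. The quadratic form
\begin{equation}\label{r0}
r_0=\tfrac14|z|^2+\re(\gamma z^2),\qquad\gamma=-\frac{3+4i}{100},
\end{equation}
solves $(\mathcal A+\frac12)^2r_0=\frac1{16}(|z|^2+\re z^2)=\frac18D^2$.
Therefore $\tilde r=r-r_0$ and $\tilde v=v-\mathcal Ar_0$ satisfy
$\mathcal A\tilde r=\tilde v$ and
$\mathcal A\tilde v=-\tilde v-\frac14\tilde r$.

Let $\mathcal V$ be the span of
$z^3,z\bar z^2,\bar z^3,z\tilde r,z\tilde v,\bar z\tilde r,\bar z\tilde v$.
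The operator $\mathcal A-\frac i2$ maps $\mathcal V$ to itself with
eigenvalues $i$, $-i$, $-2i$, $-\frac12$ and $-\frac12-i$, so it is
invertible there. Modulo $\mathcal V$ we have
$rD\equiv(\frac18+\frac\gamma4)|z|^2z$ and $m^2D\equiv\frac18|z|^2z$. The
term of weight three in $\dot z$ is thus congruent to
$$
-i\big(\tfrac1{32}+\tfrac\gamma{16}+\tfrac1{64}\big)|z|^2z=-\kappa|z|^2z.
$$
Choose $V\in\mathcal V$ so that $(\mathcal A-\frac i2)V$ cancels the rest of
that term, and set $w=\zeta_{1/2}(z+V)$. The cutoff is harmless, since
$\Delta\ge c$ wherever $\zeta_{1/2}\ne1$. The second assertion holds because
$|V|\le C|z|\,|s-s^*|$ and $m-\delta=-\delta r/\rho$.
\end{proof}

{\em Remark:} In the normalisation of \cite[Section 3.4]{NRE}, our
$\re\kappa$ corresponds to $2/25$, whereas the value printed there is
$32/18$. The sign, and hence the conclusion drawn there, is the same.

\medskip
It was noticed numerically in \cite{NRE} that $x+y$ seems to stay above 2.
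For large times this can now be explained.

\begin{proposition}\label{rate}
For every trajectory of the large system limit that starts in $\Omega$
outside the plane $\{a=b,\ x=y\}$, we have $t(D^2+\delta^2)\to200$ and
$$
\liminf_{t\to\infty}t(x+y-2)=40,\qquad\limsup_{t\to\infty}t(x+y-2)=60.
$$
\end{proposition}

\begin{proof}
On a local center manifold, $r=r_0+O(|z|^3)$ and $\Delta=O(|z|^4)$. There
Lemma \ref{normal} gives
$\frac{\mathrm d}{\mathrm dt}|w|^2=-|w|^4/200+O(|w|^5)$. So every small
non-constant solution on it has $t|z|^2\to200$, while $z$ rotates with
angular speed tending to $\frac12$. Since $|\gamma|=\frac1{20}$, the
assertions hold for these solutions by (\ref{r0}).

Our trajectory tends to $s^*$ by Proposition \ref{global}. Hence it
approaches a solution on the center manifold exponentially fast
\cite[Chapter 2]{Carr}. If that solution were constant, the trajectory would
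lie on the stable manifold. But the stable manifold is the invariant plane
$\{a=b,\ x=y\}$, which was excluded.
\end{proof}

\subsection{Amplitude and phase in steady state}

We can now describe the oscillations. Remove the fast rotation and rescale
by setting
$$
Z^\lambda_t=\lambda^{-3/4}e^{-i\sqrt\lambda\,t/2}
\big[(A+X-B-Y)+i(X-Y)\big]_{\sqrt\lambda\,t}\,.
$$

\begin{proposition}\label{main}
Let the Delayed Friedman system be stationary. As $\lambda\to\infty$, the
process $Z^\lambda$ converges weakly in the Skorokhod space to the
stationary solution of
\begin{equation}\label{sde}
\mathrm dZ=-\frac{1+18i}{400}\,|Z|^2Z\dd t
+\sqrt2\,(\mathrm dW^1+i\dd W^2),
\end{equation}
where $W^1$ and $W^2$ are independent standard Brownian motions. The law
$\mu$ of $Z_t$ has density
$$
\frac1{20\pi^{3/2}}\exp\Big(-\frac{|z|^4}{1600}\Big),\qquad z\in\mathbb C.
$$
In contrast, $(X+Y-2\lambda)/\sqrt\lambda$ and $(A+B-2\lambda)/\sqrt\lambda$
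are tight.
\end{proposition}

\begin{proof}
The last assertion follows from Proposition \ref{conc} and (\ref{id4}). For
the rest, we first study
$\xi_t=\lambda^{1/4}e^{-i\sqrt\lambda t/2}w(s_{\sqrt\lambda t})$. Fix
$T>0$.

$1^{\mathrm o}$. By Lemma \ref{normal} and (\ref{taylor}),
$$
\big|Lw-\tfrac i2w+\kappa|w|^2w\big|\le C(\eps+\Delta)1_{\mathcal B}.
$$
The right hand side has mean $O(\eps)$ by Proposition \ref{conc}. Dynkin's
formula therefore gives
\begin{equation}\label{dynkin}
\xi_t=\xi_0-\kappa\int_0^t|\xi_u|^2\xi_u\dd u+U_t+\eta_t,
\end{equation}
where $U$ is a martingale and
$\E\sup_{t\le T}|\eta_t|\le CT\lambda^{3/4}\eps\to0$. Moreover,
$\E|\xi_0|^4\le C\lambda\E[\Delta;\mathcal B]\le C$, so $\xi_0$ is tight.

$2^{\mathrm o}$. The jumps of $U$ are $O(\lambda^{-3/4})$. With
$w_j=\lambda(w(s+\eps e_j)-w(s))$, its predictable brackets are
$$
\langle U,\bar U\rangle_t=\int_0^t\sum_j\frac{q_j}{\sigma}|w_j|^2\dd u,\qquad
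\langle U,U\rangle_t=\int_0^te^{-i\sqrt\lambda u}
\sum_j\frac{q_j}{\sigma}w_j^2\dd u,
$$
the sums being evaluated at $s_{\sqrt\lambda u}$. Both sums are uniformly
bounded. As $s\to s^*$ and $\eps\to0$, we have $q_j/\sigma\to\frac12$ and
$$
(w_1,\dots,w_6)\to(1,\,-1,\,i,\,-i,\,-1-i,\,1+i).
$$
By Proposition \ref{conc}, the sums thus converge in $L^1$ to $4$ and $2i$.
Hence $\langle U,\bar U\rangle_t\to4t$ and, owing to the oscillating factor,
$\langle U,U\rangle_t\to0$. The martingale central limit theorem
\cite[Theorem 7.1.4]{EK} shows that $U$ converges weakly to
$\sqrt2(W^1+iW^2)$. The same holds conditionally on any events
$\{\xi_0\in E\}$ whose probabilities are bounded away from zero. So in every
joint limit the Brownian motion is independent of the initial value.

$3^{\mathrm o}$. For a c\`adl\`ag function $f$, consider the equation
$\xi_t=f_t-\kappa\int_0^t|\xi_u|^2\xi_u\dd u$. We have
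$$
\frac{\mathrm d}{\mathrm dt}|\xi-f|^2
\le-2|\xi|^3\big(|\xi|\re\kappa-|\kappa|\,|f|\big),
$$
and so $\sup_{[0,T]}|\xi|\le C\sup_{[0,T]}|f|$. By Gronwall's inequality, the
solution is unique and depends continuously on $f$ in the uniform norm. Take
a subsequence along which the law of $\xi_0$ converges, say to $\mu_0$. By
(\ref{dynkin}), $\xi$ converges along it to the solution $Z$ of (\ref{sde})
with initial law $\mu_0$.

$4^{\mathrm o}$. The drift in (\ref{sde}) is the sum of
$-\nabla(|z|^4/1600)$ and a divergence-free field tangent to the circles
around 0. Hence $\mu$ is invariant. The diffusion is non-degenerate, and its
generator maps $|z|^2$ to $4-|z|^4/200$. Thus the law of $Z_t$ tends to $\mu$
in total variation, whatever the initial law \cite{MT}.

On the other hand, by stationarity the law of $\xi_t$ is a rotation of the
law of $\xi_0$. Since the rotation group is compact, the law of each $Z_t$ is
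a rotation of $\mu_0$. As $\mu$ is rotation invariant, the distance from the
law of $Z_t$ to $\mu$ does not depend on $t$. Therefore $\mu_0=\mu$, and
$\xi$ converges to the stationary solution.

$5^{\mathrm o}$. It remains to replace $\xi$ by $Z^\lambda$. Let
$f=1-\zeta_\beta$, and let $\tau$ be the first time at which
$|s-s^*|\ge\beta$. Optional stopping gives
$$
\PP(\tau\le T\sqrt\lambda)\le\E f+T\sqrt\lambda\,\E|Lf|
\le C_\beta(1+T\sqrt\lambda)\,\PP(|s-s^*|>\beta/4),
$$
which tends to zero by Proposition \ref{conc}. On the complementary event,
Lemma \ref{normal} gives $|Z^\lambda_t-\xi_t|\le C\beta|\xi_t|$ for all
$t\le T$, provided $\beta$ is small. Letting $\beta\to0$ completes the proof.
\end{proof}

\subsection{The sojourn time}

At the equilibrium $s^*$, each of the two downloads takes two time units on
average. The oscillations add the following amount.

\begin{proposition}\label{delay}
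As $\lambda\to\infty$, the stationary mean sojourn time of a peer is
$$
\frac{\E N}{\lambda}=4+\frac{20}{\sqrt{\pi\lambda}}+o(\lambda^{-1/2}).
$$
\end{proposition}

\begin{proof}
The mean sojourn time equals $\E N/\lambda$ by Little's law. Put
$\zeta=\zeta_{1/2}$ and $n=a+b+\rho=\eps(N+2)$. By Proposition \ref{conc},
$\E[(1-\zeta)|n-4|]=o(\lambda^{-1/2})$. By (\ref{id4}),
$$
n-4=2r+2v-\tfrac12Dm.
$$
For smooth $f$ we have
$L(\zeta f)=\zeta\dot f+O(\eps+\Delta)1_{\mathcal B}$. Lemma \ref{foster}(c)
and Proposition \ref{conc} then give $\E[\zeta\dot f]=O(\eps)$. Taking
$f=r$, $f=D^2$ and $f=v$, and using (\ref{coord}) and (\ref{expand}), we
obtain
$$
\E[\zeta v]=O(\eps),\qquad\E[\zeta Dm]=O(\eps),\qquad
2\E[\zeta r]=\E[\zeta D^2]+O(\eps).
$$
Thus $\E n=4+\E[\zeta D^2]+o(\lambda^{-1/2})$. The variables
$\sqrt\lambda\,\zeta D^2$ are bounded in $L^2$ by Proposition \ref{conc}, and
they converge in law to $(\re Z_0)^2$ by Proposition \ref{main}. Their means
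therefore tend to
$$
\frac12\,\E|Z_0|^2=\frac12\cdot
\frac{\int_0^\infty ue^{-u^2/1600}\dd u}{\int_0^\infty e^{-u^2/1600}\dd u}
=\frac{20}{\sqrt\pi}.
$$
\end{proof}

\section{Concluding remarks}\label{conclsec}

The oscillations of the Delayed Friedman system are sustained by noise. The
deterministic dynamics removes every imbalance, but so weakly that the
stationary amplitude is of order $\lambda^{3/4}$ instead of $\lambda^{1/2}$.
Relative to the population this vanishes very slowly. Evaluated at
$\lambda=10^4$, the limit law still gives $X-Y$ a standard deviation of about
$\lambda/3$, which fits the strong oscillations reported in \cite{NRE}. We
have not estimated the error of this approximation, nor how large $\lambda$
must be in Lemma \ref{coarse}.

No parameter had to be tuned to reach the critical behaviour. The equation
$\dot m=\chi D/\rho$ has no friction term, and it holds however the newcomers
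are divided between $A$ and $B$. If they choose chunk 0 with a smooth
probability $\frac12-\frac14\theta m+o(m)$, where $\theta>0$, then the
linearised limit has the eigenvalues $\pm i\sqrt\theta/2$. A sharper rarity
estimate of this kind thus changes the frequency but gives no linear damping.
Our function $F$ is tied to the Friedman rule, and we leave open the global
behaviour under other rules, as well as the case of more than two chunks.

\appendix
\section{Appendix}

\begin{proof} of Lemma \ref{foster}.
We may assume that $f\ge0$. Every state has finitely many neighbours and the
process does not explode. So we may apply Dynkin's formula up to the exit time
from a finite set, and then let the set grow.

In case (a), this shows that the exceptional finite set is reached from any
$s$ in mean time at most $f(s)$, which implies positive recurrence.

In case (b), it shows that the process started at $s$ satisfies
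$$
\frac1t\int_0^t\E_s\,g_1(s_u)\dd u
\le\frac{f(s)}t+\frac1t\int_0^t\E_s\,g_2(s_u)\dd u.
$$
The law of $s_u$ converges to the stationary law $\Pi$ and is dominated by
$\Pi/\Pi(\{s\})$. If $\E g_2<\infty$, let $t\to\infty$, using Fatou's lemma on
the left and dominated convergence on the right. Otherwise there is nothing to
prove.

In case (c), the total jump rate is at most $2\lambda(1+M)$, so $Lf$ is
integrable. Apply (b) to $f$ and to $-f$, with the positive and negative parts
of the drift as $g_2$ and $g_1$.
\end{proof}

\end{document}
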